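# Leave-one-out uniform convergence and PAC bounds for local confidence machines under the general i.i.d. assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive confidence machine (full conformal predictor) errs with probability at most $\epsilon$ on average over training sets. Nouretdinov, Vovk, Vyugin and Gammerman asked whether PAC bounds can approach this quality, and suspected that logarithmic dependence on the failure probability $\delta$ might have to be given up. We show that it can be kept if each score can be changed by at most $k$ single deletions from the training set. With $l$ training examples, the error probability given the training set is then at most $\epsilon+O(\sqrt{k\ln(2/\delta)/l})$, for all $\epsilon$ at once and in any pattern space. This order is optimal. Under a further condition on insertions, which Nearest Neighbours scores satisfy, the excess over $\epsilon$ is at most $\sqrt{\epsilon k/l}+k/l$ up to logarithmic factors, and both terms are needed.

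The first bound follows from a more general principle. For every class of bounded functions, the leave-one-out outputs of such an algorithm obey the worst-case uniform convergence bound of $l/k$ fresh examples, up to a constant factor. Our constants are universal but not optimized.

## 1 Introduction

Let the training set

$$\Pi=(z_1,\dots,z_l),\qquad z_i=(x_i,y_i)\in\mathbf Z=\mathbf X\times\mathbf Y,$$

consist of independent examples with an unknown distribution $P$. Nothing else is assumed about $P$, and the patterns $x_i$ need never repeat.

A transductive confidence machine gives each possible test example $z=(x,y)$ a p-value $p(z)$ and, at level $\epsilon$, excludes the labels with $p(x,y)\le\epsilon$. Its error probability for the training set at hand is

$$\mathrm{err}_\epsilon(\Pi):=P\{z:p(z)\le\epsilon\}.$$

The mean of this quantity is at most $\epsilon$. Markov's inequality therefore gives $\mathrm{err}_\epsilon(\Pi)\le\epsilon/\delta$ with probability at least $1-\delta$, which says nothing when $\epsilon=\delta=1\%$.

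Nouretdinov et al. [13] passed from confidence machines to $(\epsilon,\delta)$ guarantees by a step of this kind. Their main example was the Nearest Neighbours machine of [16]. Their third open problem asks for useful PAC bounds approaching the quality of the confidence measures themselves, and warns that logarithmic dependence on $\delta$ may be lost.

For arbitrary machines the warning is justified: Bian and Barber [2] constructed one whose error probability is close to 1 with probability close to $\epsilon$. We show that the machine of [16], and many others, behave much better.

Suppose that each score depends on the other examples only through a feature $\Phi$ that at most $k$ single deletions can change. For the $K$-Nearest Neighbours machine, $k=2K$. Below, $C$ and $c$ denote positive universal constants, and each bound holds with probability at least $1-\delta$.

- For all $\epsilon$ simultaneously (Theorem 9),
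$$\mathrm{err}_\epsilon(\Pi)\le\epsilon+C\sqrt{\frac{k\ln(2/\delta)}{l}}.\tag{1}$$
The score may also be tuned on the same training set, at a cost given by a VC dimension.

- Suppose also that inserting several examples changes $\Phi$ exactly when inserting one of them alone does, as for Nearest Neighbours. Then, for all $\epsilon$ simultaneously (Theorem 10),
$$\mathrm{err}_\epsilon(\Pi)\le\epsilon+C\sqrt{\frac{\epsilon k\ln^3(2l/\delta)}{l}}+C\,\frac{k\ln^3(2l/\delta)}{l}.\tag{2}$$
The PAC bound is thus $(1+o(1))\epsilon$ at every level much larger than $k\ln^3(2l/\delta)/l$.

- Let $\hat F$ be the empirical distribution of the leave-one-out features and $F$ the distribution of a test feature given $\Pi$. For any class $\mathcal F$ of $[0,1]$-valued functions, with worst-case Rademacher complexity $\rho$ (Corollary 5),
$$\sup_{f\in\mathcal F}|\hat Ff-Ff|\le C\rho(\lceil l/k\rceil)+C\sqrt{\frac{k\ln(2/\delta)}{l}}.\tag{3}$$
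This gives Glivenko–Cantelli and Vapnik–Chervonenkis theorems for leave-one-out data.

No geometry enters these bounds: one training example may be the nearest neighbour of all the others. Theorem 11 shows that, in the worst case and in the ranges stated there, (1) and (3) are optimal up to constants and (2) is optimal up to logarithms.

PAC bounds for inductive machines, which set aside a calibration set, are due to Vovk [21]. For transductive machines the closest result is that of Liang and Barber [10]; see also [15]. They assume numerical stability on average, a different condition from ours. Their theorem concerns enlarged prediction regions, and its failure probability contains a power of the stability parameter.

Earlier leave-one-out bounds for local rules concern a single loss function. Rogers and Wagner [18] bounded the mean square error. Devroye and Wagner [7] proved an exponential inequality that depends on the dimension. Bax, Weng and Tian [1] obtained the dimension-free order $\sqrt{(k+\ln l)/l}$ by repeatedly correcting a hold-out estimate.

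Our proof of (3) combines that idea of correction with averaging over hold-out sets [3] and with dyadic scales. Such scales were used for uniformly stable algorithms in [5], whose bound was recently sharpened in [12]. Uniform stability itself does not imply (3); see Remark 7.

**Remark 1** *In [13] PAC bounds are also read as bounds $b(\Pi,x_{l+1})$ on the conditional probability $P(1\mid x_{l+1})$, for binary labels. In that reading logarithmic dependence on $\delta$ is impossible, as the random-function construction of [13] shows.*

*Suppose $b$ fails with probability at most $\delta\le1/4$ under every $P$. Put $\beta=\min\{1,1/(8l\delta)\}$ and $a=1/(2l\beta)$. Take patterns uniform on $[0,1]$, cut $[0,1]$ into $N$ equal pieces, and mark each piece independently with probability $a$. Let $P(1\mid x)$ be $\beta$ on marked pieces and 0 elsewhere. Given patterns in distinct pieces, the test piece is marked and all training labels are 0 with probability $a(1-a\beta)^l\ge a/2$. Letting $N\to\infty$, we find that under the source whose labels are all 0, the event $b<\beta$ has probability at most $2\delta/a\le1/2$.*

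*We therefore use the customary reading, in which the quantity to be bounded is $\mathrm{err}_\epsilon(\Pi)$.*

**Remark 2** *We answer the question of [13], for the machines described above, in terms of orders of magnitude. Our constants are too large to give useful numbers for a data set as small as the one considered there ($l=7291$).*

## 2 Mathematical background

All maps are measurable. Every function class is assumed to have a countable subclass from which its members can be obtained as pointwise limits. Throughout, $0<\delta<1$ and $L:=\ln(2/\delta)$.

A *bag* $T$ is a finite multiset of examples. We write $T+z$ and $T-z$ for inserting and deleting one example, and use the same notation for several. A *feature map* assigns to an example $z$ and a bag $T$ a point $\Phi(z,T)$ of a measurable space $\mathbf W$.

We say that $\Phi$ has *sensitivity* $k$, where $k\ge1$ is an integer, if for all $z$ and $T$ at most $k$ members $z'$ of $T$, counted with multiplicity, satisfy $\Phi(z,T-z')\ne\Phi(z,T)$.

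Let $\pi_h(z,T)$ be the probability that deleting $h$ random members of $T$ changes $\Phi(z,T)$. Deleting them one at a time shows that sensitivity $k$ implies

$$\pi_h(z,T)\le\frac{hk}{|T|-h+1}.\tag{4}$$

We say that $\Phi$ is of *LP type* (cf. [8]) if, for all $z$ and all bags $T,B$,

$$\Phi(z,T+B)=\Phi(z,T)\iff\Phi(z,T+z')=\Phi(z,T)\ \text{ for every } z'\in B.\tag{5}$$

The following maps are of LP type.

- Let $\Phi(z,T)$ list the $K$ smallest distances from $z$ to members of $T$ with the same label, and the $K$ smallest distances to members with other labels, padding short lists with $\infty$. Any dissimilarity can serve as the distance. The sensitivity is $2K$, and the score of [16] is a function of $\Phi$.
- For $\mathbf X=\mathbb R^D$ and $\mathbf Y=\{\pm1\}$, let $\Phi(z,T)$ consist of $z$ and the shortest $w$ with $y\langle w,x\rangle\ge1$ on $T$, or a special symbol if there is none. By Helly's theorem the sensitivity is $D+1$.

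Write $\mathbf e_w$ for the unit mass at $w$. The distributions to be compared are

$$\hat F:=\frac1l\sum_{i=1}^l\mathbf e_{\Phi(z_i,\Pi-z_i)},\qquad F:=\int\mathbf e_{\Phi(z,\Pi)}\,P(dz).$$

Fix a class $\mathcal F$ of functions $\mathbf W\to[0,1]$. For a signed measure $\mu$, put $\|\mu\|:=\sup_{f\in\mathcal F}|\mu f|$ and let $|\mu|\ge\|\mu\|$ be its total variation norm. With $\xi_i$ independent uniform signs, put

$$\rho(m):=\sup_{w_1,\dots,w_m}\frac1m\,\mathbf E\Big\|\sum_{i=1}^m\xi_i\mathbf e_{w_i}\Big\|.$$

The function $m\rho(m)$ is nondecreasing and subadditive.

We use three standard facts. For indicators of a class of VC dimension $d\ge1$, we have $\rho(m)\le C\sqrt{d/m}$ [6]. A function of independent variables with bounded differences $c_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$ [6]. Finally, $\mathbf E|\xi_1+\dots+\xi_n|\ge\sqrt{n/2}$ [20].

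**Lemma 3** *If $h\le m$ and $\mu_1,\dots,\mu_h$ are finite signed measures, then*

$$\mathbf E\Big\|\sum_i\xi_i\mu_i\Big\|\le\rho(m)\Big(8m\sum_i|\mu_i|^2\Big)^{1/2}.$$

*In particular, $\rho(h)\le\sqrt{8m/h}\,\rho(m)$.*

**Proof** Put $b_i=|\mu_i|$ and normalize so that $\sum b_i^2=1$. Each $\mu_i$ is a mixture of measures $\pm b_i\mathbf e_w$. By convexity and symmetry it suffices to treat $\mu_i=b_i\mathbf e_{w_i}$.

Take $n_i=\lceil mb_i^2\rceil$ copies of $w_i$, at most $2m$ points in all, and give them independent signs. The sum of the signs at the copies of $w_i$ is symmetric, and its mean absolute value is at least $b_i\sqrt{m/2}$. The function $\mathbf E\|\sum\xi_ic_i\mathbf e_{w_i}\|$ is convex in $(c_i)$ and nondecreasing in each $c_i\ge0$. Hence

$$\sqrt{m/2}\;\mathbf E\Big\|\sum_i\xi_ib_i\mathbf e_{w_i}\Big\|\le2m\rho(2m)\le2m\rho(m).\qquad\blacksquare$$

## 3 Uniform convergence

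We first give a bound that holds for every feature map. Let $\mathbf E_h$ denote averaging over all $h$-element sets $V\subseteq\{1,\dots,l\}$. Let $P_V$ be the empirical distribution of $(z_i)_{i\in V}$, and let $\Pi-V$ be the rest of the training set. Put

$$u_h^2:=\mathbf E_h\int\pi_h(z,\Pi-V)^2\,(P_V+P)(dz),\qquad\kappa_m:=\max_{h=1,2,4,\dots,m/2}\frac{m\,u_h}{h},$$

with $\kappa_1:=0$. These random quantities measure how the features react to deletions from the actual training set.

**Theorem 4** *Let $\Phi$ be any feature map and $m\le l$ a fixed power of 2. With probability at least $1-\delta$,*

$$\|\hat F-F\|\le(6+32\kappa_m)\Big(\rho(m)+\sqrt{L/m}\Big)+\int\pi_1(z,\Pi)\,P(dz).$$

**Corollary 5** *If $\Phi$ has sensitivity $k$, then (3) holds with probability at least $1-\delta$.*

The proof uses a self-normalized bound for averaged hold-out estimates. The symmetrization is in the style of [14].

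**Lemma 6** *Let $h\le m$, and let $G(z,T)$ be signed measures of bounded total variation. Put*

$$M:=\mathbf E_h\int G(z,\Pi-V)\,(P_V-P)(dz),\qquad a^2:=\mathbf E_h\int|G(z,\Pi-V)|^2\,(P_V+P)(dz).$$

*With probability at least $1-\delta$,*

$$\|M\|\le\frac a{\sqrt h}\Big(4\sqrt m\,\rho(m)+\sqrt{8\ln(2/\delta)}\Big).$$

**Proof** Let $z_1',\dots,z_l'$ be an independent sample and put $B=4\sqrt m\,\rho(m)$. For fixed $V$ abbreviate $G(z)=G(z,\Pi-V)$, and define

$$Y=\Big\|\sum_{i\in V}\big(G(z_i)-G(z_i')\big)\Big\|,\qquad v=\sum_{i\in V}\big(|G(z_i)|^2+|G(z_i')|^2\big),$$

and $X=(Y-B\sqrt v)_+^2/(8v)$, with $0/0=0$.

Randomly exchanging $z_i$ and $z_i'$ for $i\in V$ preserves the joint distribution, $G$ and $v$. It inserts random signs into $Y$. The squared variation norms of the summands add up to at most $2v$, so by Lemma 3 the mean of $Y$ over the signs is at most $B\sqrt v$. Bounded differences give $\Pr\{X>x\}\le e^{-2x}$. Thus $\mathbf Ee^X\le2$.

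Let $\mathbf E'$ average over $V$ and the $z_i'$, with $\Pi$ fixed. Then $\mathbf E'v=ha^2$ and $Y\le B\sqrt v+\sqrt{8vX}$. The inequalities of Jensen and Cauchy–Schwarz give

$$h\|M\|\le\mathbf E'Y\le a\sqrt h\,\big(B+\sqrt{8\,\mathbf E'X}\big).$$

Since $\mathbf E\exp(\mathbf E'X)\le2$, Markov's inequality completes the proof. ∎

**Proof of Theorem 4** Put

$$\Delta_h:=\mathbf E_h\int\mathbf e_{\Phi(z,\Pi-V)}\,(P_V-P)(dz).$$

Then $\|\hat F-F-\Delta_1\|\le\int\pi_1(z,\Pi)P(dz)$, and

$$\Delta_1=\Delta_m+\sum_{h=1,2,4,\dots,m/2}(\Delta_h-\Delta_{2h}).$$

Define $G_h(z,T)$ as $\mathbf e_{\Phi(z,T)}$ minus the average of $\mathbf e_{\Phi(z,T-V')}$ over all choices $V'$ of $h$ members of $T$. Then $|G_h|\le2\pi_h$.

If $V$ is a random $h$-set and $V'$ is a random $h$-set disjoint from it, then $V\cup V'$ is a random $2h$-set. Given this union, a random element of $V$ is uniform in it. Therefore

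$$\Delta_h-\Delta_{2h}=\mathbf E_h\int G_h(z,\Pi-V)\,(P_V-P)(dz).$$

Apply Lemma 6 at size $h=2^{-r}m$ with failure probability $2^{-r-1}\delta$, so that the logarithm in the lemma is at most $(r+2)L$. For $r=0$ we use $G=\mathbf e_\Phi$, for which $a^2=2$, and obtain

$$\|\Delta_m\|\le6\big(\rho(m)+\sqrt{L/m}\big).$$

For $r\ge1$ we use $G_h$, for which $a\le2u_h\le2\kappa_mh/m$, and obtain

$$\|\Delta_h-\Delta_{2h}\|\le2\kappa_m2^{-r/2}\Big(4\rho(m)+\sqrt{8(r+2)L/m}\Big).$$

It remains to sum, using $\sum_{r\ge1}2^{-r/2}<2.42$ and $\sum_{r\ge1}2^{-r/2}\sqrt{r+2}<5.65$. ∎

**Proof of Corollary 5** The statement is trivial if $l<2k$. Otherwise choose a power of 2 with $l/(4k)<m\le l/(2k)$. By (4), $\pi_h(z,\Pi-V)\le2hk/l$ for $|V|=h\le m/2$, so $\kappa_m\le\sqrt2$. Also $\pi_1(z,\Pi)\le k/l$, and $\rho(m)\le8\rho(\lceil l/k\rceil)$ by Lemma 3. ∎

**Remark 7** *It matters that most deletions leave the feature unchanged; small numerical changes are not enough. Let the labels be fair bits and let $\Phi(z,T)=(y,s)$, where $s$ is the mean label of $T$. A deletion moves $s$ by $O(1/l)$. Yet the leave-one-out value of $s$ is smaller when $y_i=1$ than when $y_i=0$. For a suitable $t$, the set $\{y=1,s\le t\}\cup\{y=0,s>t\}$ therefore has $\hat F$-measure 1 and $F$-measure $1/2$. This is the target leakage described in [17].*

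## 4 Pattern recognition and regression

The label space in this section is arbitrary. A feature map $\Phi$ and a function $g:\mathbf W\to\mathbb R$ define a confidence machine. For a test example $z$ put

$$\alpha=g(\Phi(z,\Pi)),\qquad\alpha_i=g(\Phi(z_i,\Pi-z_i+z)),\qquad p(z)=\frac{1+\#\{i:\alpha_i\ge\alpha\}}{l+1}.$$

With $\tau$ independent and uniform on $[0,1]$, the smoothed p-value is

$$p_\tau(z)=\frac{\#\{i:\alpha_i>\alpha\}+\tau\,(1+\#\{i:\alpha_i=\alpha\})}{l+1}\le p(z).$$

Inserting the test example may change all the training scores, and sensitivity restricts only deletions. The next lemma controls insertions, by an argument related to the hold-out analysis of stable compression schemes in [4]. Put

$$q(z,T):=P\{z':\Phi(z,T+z')\ne\Phi(z,T)\}.$$

**Lemma 8** *Let $\Phi$ have sensitivity $k$, let $z$ be fixed, and let $T$ consist of $N$ independent examples from $P$. Then*

$$\mathbf E\exp\Big(\frac{(N+1)\,q(z,T)}{40k}\Big)\le e^{1/4}.$$

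**Proof** Put $h=\lfloor(N+1)/(5k)\rfloor$. The claim is trivial if $h=0$. Otherwise $h\ge(N+1)/(10k)$ and $hk/(N-h+1)\le1/4$.

Let $V$ consist of $h$ random members of $T$. As in (4), deleting $V$ changes each of $\Phi(z,T)$ and $\Phi(z,T+z')$ with probability at most $1/4$. Hence, for every $T$,

$$\mathbf E_V\,q(z,T-V)\ge q(z,T)/2.$$

Let $X_V$ count the $z'\in V$ with $\Phi(z,T-V+z')\ne\Phi(z,T-V)$. Given the rest of $V$, each $z'\in V$ is uniform among $N-h+1$ examples, at most $k$ of which would be counted. So $\mathbf E_VX_V\le1/4$ for every $T$.

Now fix the indices of $V$ and condition on $T-V$. Then $X_V$ is binomial with parameters $h$ and $q(z,T-V)$. Since $1-e^{-1}\ge1/2$,

$$\mathbf E\exp\big(hq(z,T-V)/2-X_V\big)\le1.$$

Averaging over $V$ and applying Jensen's inequality gives $\mathbf E\exp(hq(z,T)/4-1/4)\le1$. ∎

**Theorem 9** *Let $\Phi$ have sensitivity $k$. Let $\mathcal G$ be a class of functions such that the sets $\{g>t\}$, $g\in\mathcal G$, $t\in\mathbb R$, have VC dimension at most $d$, where $d\ge1$. With probability at least $1-\delta$, for all $g\in\mathcal G$ and all $\epsilon\in[0,1]$,*

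$$\big|\Pr\{p_\tau(z)\le\epsilon\mid\Pi\}-\epsilon\big|\le C\sqrt{\frac{k(d+L)}{l}},$$

*where $z\sim P$ is independent of $\Pi$. The same quantity bounds $\mathrm{err}_\epsilon(\Pi)-\epsilon$ from above.*

A single $g$ gives $d=1$, and hence (1). A finite class has $d\le C\ln(2|\mathcal G|)$. So the number of neighbours, for example, may be chosen from $1,\dots,K$ by any rule applied to $\Pi$.

**Proof** We may assume $k\le l$. By Corollary 5, with probability at least $1-\delta/2$ the measures $\hat F$ and $F$ differ by at most $\Delta:=C\sqrt{k(d+L)/l}$ on all sets $\{g>t\}$. By continuity the same holds on all sets $\{g\ge t\}$.

Let $I(z)$ be the number of training features changed by inserting $z$. Its mean given $\Pi$ is $l\bar q$, where $\bar q=l^{-1}\sum_iq(z_i,\Pi-z_i)$. Lemma 8 and Jensen's inequality give $\mathbf Ee^{l\bar q/(40k)}\le e^{1/4}$. Thus $\bar q\le40k(L+1/4)/l$ with probability at least $1-\delta/2$. This event does not involve $g$.

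Fix $\Pi$ in both events, and fix $g$. Define

$$\hat p=(1-\tau)\hat F\{g>\alpha\}+\tau\hat F\{g\ge\alpha\},$$

and define $p^*$ in the same way with $F$ in place of $\hat F$. Then $p^*$ is uniform on $[0,1]$, and

$$|\hat p-p^*|\le\Delta,\qquad|p_\tau-\hat p|\le\frac{I(z)+1}{l+1}.$$

For any $t>0$, Markov's inequality gives

$$\big|\Pr\{p_\tau\le\epsilon\mid\Pi\}-\epsilon\big|\le\Delta+t+\frac{\bar q+1/l}{t}.$$

Take $t=\sqrt{\bar q+1/l}$. The last assertion follows from $p_\tau\le p$. ∎

Confidence machines are normally run at small $\epsilon$, where one wants an excess that is small relative to $\epsilon$.

**Theorem 10** *Let $\Phi$ be of LP type with sensitivity $k$, and fix $g$. With probability at least $1-\delta$, inequality (2) holds for all $\epsilon\in(0,1]$.*

The hold-out estimates of Section 3 are not suited to this purpose, because one deletion can turn a rare event into a common one. Instead we sort examples by how many random deletions their features survive. Each group then presents a missing-mass problem, which can be solved with relative accuracy. The proof is in Appendix A.

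The next theorem, proved in Appendix B, shows what cannot be improved.

**Theorem 11** *Let $1\le k\le l$.*

- *(a) Suppose some $f\in\mathcal F$ takes both values 0 and 1. The supremum of $\mathbf E\|\hat F-F\|$, over all example spaces, distributions and feature maps of sensitivity $k$, lies between $c\rho(\lceil l/k\rceil)$ and $C\rho(\lceil l/k\rceil)$.*
- *(b) If $\epsilon\le1/4$ and $C\le\ln(1/\delta)\le c\epsilon l/k$, there are a distribution and a machine for which $\mathrm{err}_\epsilon(\Pi)\ge\epsilon+c\sqrt{\epsilon k\ln(1/\delta)/l}$ with probability at least $\delta$.*
- *(c) There are a distribution and a machine for which, with probability at least $1/(8k)$, $\mathrm{err}_\epsilon(\Pi)\ge3k/(8l)$ for all $\epsilon\ge1/(l+1)$.*

*In (b) and (c) the feature map is of LP type and has sensitivity $k$.*

By (c), Markov's bound $\epsilon/\delta$ is attained up to a constant at $\epsilon=1/(l+1)$ and $\delta=1/(8k)$. So the polynomial dependence on $\delta$ anticipated in [13] does occur below the level $k/l$.

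## 5 Density estimation

Let $\mathbf Y=\{0,1\}$. The main theorem of [13] rules out non-trivial confidence intervals for $P(1\mid x)$ on diverse data. Probability forecasts can nevertheless be calibrated, and Corollary 5 shows that no examples need be set aside for this.

Let $s(x,T)$ be a real score of sensitivity $k$, such as the fraction of 1s among the $k$ nearest neighbours of $x$, with ties broken by a fixed order on $\mathbf Z$. Fit an isotonic regression of the $y_i$ on $s_i=s(x_i,\Pi-z_i)$, and extend it to a nondecreasing function $\hat g:\mathbb R\to[0,1]$. The forecast at $x$ is $\hat r(x)=\hat g(s(x,\Pi))$.

**Corollary 12** *With probability at least $1-\delta$, for all intervals $J$,*

$$\Big|\int\big(y-\hat r(x)\big)\,\mathbf 1\{\hat r(x)\in J\}\,P(dz)\Big|\le C\sqrt{kL/l}.$$

A guarantee of this type with a separate calibration sample is given in [19].

**Proof** Take $\Phi(z,T)=(s(x,T),y)$. The set $I=\hat g^{-1}(J)$ is an interval. The function $(y-\hat g(s))\mathbf 1\{s\in I\}$ has $\hat F$-mean zero, because isotonic residuals sum to zero on each level set of $\hat g$. It equals

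$$\mathbf 1\{y=1,\ s\in I\}-\int_0^1\mathbf 1\{s\in I,\ \hat g(s)>t\}\,dt.$$

All the sets here are products of an interval and a subset of $\{0,1\}$. They belong to a fixed class of bounded VC dimension, so Corollary 5 applies. ∎

## 6 Open problems

- ⋄ Reduce the constants in (1) and (2) far enough to give useful numbers for a few thousand examples.
- ⋄ Find the correct logarithmic factors in (2).
- ⋄ Decide whether (2) holds without condition (5).

## 7 Conclusion

Under the general i.i.d. assumption, for feature maps of sensitivity $k$:

- ⋄ The leave-one-out features give the worst-case uniform convergence of a separate sample of size $l/k$, up to constants, and in general no more.
- ⋄ Confidence machines built on them satisfy PAC bounds with logarithmic dependence on $\delta$, without any change to their predictions.
- ⋄ For maps of LP type, including Nearest Neighbours, these bounds approach the nominal level $\epsilon$ once it exceeds $k/l$ by a sufficiently large polylogarithmic factor.

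## Appendix A. Proof of Theorem 10

We begin with an inequality of Good–Turing type (cf. [11]) for an arbitrary measurable relation on $\mathbf Z$, which we call "displaces".

**Lemma 13** *Let $A\subseteq\mathbf Z$, and suppose that $P\{z':z'\text{ displaces }z\}\le q$ for every $z\in A$. Let $z_1,\dots,z_m$ be independent with distribution $P$. Let $U$ be the set of points of $A$ displaced by no $z_j$. Let $X$ count the $i$ such that $z_i\in A$ and no $z_j$ with $j\ne i$ displaces $z_i$. For any integer $n\ge1$ and any $\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$P(U)\le e^{\lambda/n}\,\frac{X+n}{m}+2nq.$$

**Proof** For $B\subseteq A$, let $f_n(B)$ be the $P^n$-measure of the tuples in $B^n$ in which no entry displaces another. We first prove the Turán-type bound

$$f_n(B)\ge(P(B)-2nq)_+^n.\tag{6}$$

It is clear if $n=1$ or $P(B)=0$. Let $\Gamma(z)$ be the set of points that displace $z$ or are displaced by it. Fubini's theorem gives $\int_BP(B\cap\Gamma(z))P(dz)\le2qP(B)$. By induction and Jensen's inequality,

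$$f_n(B)=\int_Bf_{n-1}(B\setminus\Gamma(z))\,P(dz)\ge P(B)\,\big(P(B)-2q-2(n-1)q\big)_+^{n-1},$$

which implies (6).

Extend the sample by $n$ independent examples, and let $X^+$ be the analogue of $X$ for all $m+n$ examples. Then $X^+\le X+n$. Let $E$ be the event that all $n$ new examples are counted in $X^+$. By exchangeability,

$$\Pr(E\mid X^+)=\binom{X^+}{n}\Big/\binom{m+n}{n}\le(X^+/m)^n.$$

Hence $\mathbf E[\mathbf 1_E\,(m/(X+n))^n]\le1$. Given the first $m$ examples, $E$ has probability $f_n(U)$. So (6) yields

$$\mathbf E\Big(\frac{m\,(P(U)-2nq)_+}{X+n}\Big)^n\le1,$$

and Markov's inequality finishes the proof. ∎

We turn to the theorem. Put

$$\Lambda=\ln\frac{2l}\delta,\qquad\eta=\frac{k\Lambda^3}{l},\qquad\lambda=\ln\frac{4l^4}\delta\le4\Lambda,\qquad q=\frac{80k(\lambda+1/4)}{l}.$$

We may assume $\eta\le1/64$, since otherwise (2) is trivial. Then $\Lambda\ge1$ and $l\ge64k$. By Lemma 8, for fixed $z$ and a sample $T$ of size at least $l/2$,

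$$\Pr\{q(z,T)>q\}\le e^{-\lambda}.\tag{7}$$

Write $\alpha(z,T)=g(\Phi(z,T))$. A *ray* is an upward closed subset of $\mathbb R$. For a ray $H$ we abbreviate $F(g^{-1}H)$ to $F(H)$, and similarly for $\hat F$.

**Step 1: decomposition by survival.** Choose a power of 2 with $l/(4k)<m_1\le l/(2k)$. Put $m_r=2^{1-r}m_1$ for $r=1,\dots,R$, where $m_R=1$. Order the indices at random, let $V_r$ be the first $m_r$ of them, and put $T_r=\Pi-V_r$.

Say that $z$ *survives* level $r$ if $\Phi(z,T_r)=\Phi(z,\Pi)$. For $i\in V_r$, say that the index $i$ survives level $r$ if $\Phi(z_i,T_r)=\Phi(z_i,\Pi-z_i)$. Put

$$D_1=\mathbf Z,\qquad D_r=\{z:\Phi(z,T_r)\ne\Phi(z,T_{r-1})\}\quad(r\ge2),$$

and define

$$Q_r(H)=P\{z\in D_r:\ \alpha(z,T_r)\in H,\ z\text{ survives level }r\},$$

$$X_r(H)=\#\{i\in V_r:\ z_i\in D_r,\ \alpha(z_i,T_r)\in H,\ i\text{ survives level }r\}.$$

Let $F_r(H)$ and $\hat F_r(H)$ be the averages of $Q_r(H)$ and $X_r(H)/m_r$ over the ordering.

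By (5), a point that survives one level survives all later ones. So $z$ lies in $D_r$ and survives level $r$ exactly when $r$ is the first level it survives. In that case $\alpha(z,T_r)=\alpha(z,\Pi)$. By (4), $z$ fails to survive level $s$ with probability at most $2km_s/l\le2^{1-s}$. Hence

$$\sum_{r\le s}F_r(H)\ge(1-2^{1-s})F(H).\tag{8}$$

By symmetry, $\hat F_r(H)$ is the probability that the first index $i$ in the ordering is counted in $X_r(H)$. Given $i$, the sets $V_r\setminus\{i\}$ are nested random subsets of the other indices. The same reasoning, applied to $z_i$ and $\Pi-z_i$, shows that $i$ is counted at no more than one level, and only if $\alpha(z_i,\Pi-z_i)\in H$. To be counted at a level $r\ge2$ it must fail level $r-1$, which has probability at most $2^{2-r}$. Thus

$$\sum_r\hat F_r(H)\le\hat F(H),\qquad\hat F_r(H)\le2^{2-r}\hat F(H).\tag{9}$$

**Step 2: one level.** Fix $r$, the ordering and the examples outside $V_r$. These determine $T_r$ and $D_r$, while the examples in $V_r$ remain independent with distribution $P$. Say that $z'$ displaces $z$ if $\Phi(z,T_r+z')\ne\Phi(z,T_r)$. By (5), surviving level $r$ means being displaced by no (other) example in $V_r$.

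Let $D_r'=\{z\in D_r:q(z,T_r)\le q\}$. Let $\nu$ be the image under $\alpha(\cdot,T_r)$ of the restriction of $P$ to $D_r'$. For each integer $1\le j\le l\nu(\mathbb R)$, let $H_j$ be the smallest ray with $\nu(H_j)\ge j/l$; it exists by continuity of $\nu$ from above. Put $H_0=\emptyset$. Every ray $H$ contains some $H_j$ with $\nu(H\setminus H_j)\le1/l$.

Apply Lemma 13 to each set $A=\{z\in D_r':\alpha(z,T_r)\in H_j\}$ with $j\ge1$, and to each $n\le l$. Over all levels this makes at most $l^3$ applications. Let $\zeta$ be $\sum_rP(D_r\setminus D_r')$ plus the indicator that one of them fails. Then, for all $r$, $H$ and $n\ge1$,

$$Q_r(H)\le e^{\lambda/n}\,\frac{X_r(H)+n}{m_r}+2nq+\frac1l+\zeta,\tag{10}$$

the case $n>l$ being trivial.

By (7), $\mathbf E\zeta\le2l^3e^{-\lambda}=\delta/(2l)$. So, with probability at least $1-\delta/2$ over $\Pi$, the average of $\zeta$ over the ordering is at most $1/l$. Fix such a $\Pi$.

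Average (10) over the ordering. For $t\in(0,1]$ take $n=\lceil\lambda/t\rceil$. Using $e^t\le1+2t$, $1/m_r\le2^{r+1}k/l$ and $q\le Ck\Lambda/l$, we obtain

$$F_r(H)\le(1+2t)\hat F_r(H)+\frac{Ck\Lambda\,(2^r+\Lambda)}{t\,l}\tag{11}$$

for all $r$, $H$ and $t$.

**Step 3: summing the levels.** Let $2\le s\le R$. Use (11) with $t=2^{r-s}/s$ for $r\le s$. By (8), (9) and $s\le C\Lambda$,

$$(1-2^{1-s})F(H)\le(1+2^{3-s})\hat F(H)+C2^s\eta.$$

Take the least $s\ge2$ with $2^s\ge\sqrt{\hat F(H)/\eta}$. It is admissible because $2^s\le2\eta^{-1/2}\le l/(4k)<2^R$. We conclude that, for every ray $H$,

$$F(H)\le\hat F(H)+C\sqrt{\eta\hat F(H)}+C\eta.\tag{12}$$

**Step 4: inserting the test example.** By (7), outside a further event of probability at most $le^{-\lambda}\le\delta/2$, we have $q(z_i,\Pi-z_i)\le q$ for all $i$.

Arrange the training examples in decreasing order of their leave-one-out scores, and let $\gamma\in(0,1/2]$. Call $z$ *disruptive* if, for some $j$, inserting it changes more than $\gamma j$ of the first $j$ features. In that case, for some power of two $j'<2l$, it changes more than $\gamma j'/2$ of the first $\min(j',l)$ features. For each $j'$ this has probability at most $2q/\gamma$, by Markov's inequality. The disruptive examples therefore have total probability at most $Cq\Lambda/\gamma\le C\eta/\gamma$.

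Suppose $z$ is not disruptive, and let $j=l\hat F([\alpha(z,\Pi),\infty))$. Then

$$p(z)\ge\frac{1+(1-\gamma)j}{l+1}\ge\frac{(1-\gamma)j}{l}.$$

So $p(z)\le\epsilon$ forces $\alpha(z,\Pi)$ into the ray

$$H=\{a:\hat F([a,\infty))\le\epsilon/(1-\gamma)\},$$

which satisfies $\hat F(H)\le\epsilon/(1-\gamma)\le(1+2\gamma)\epsilon$. By (12),

$$\mathrm{err}_\epsilon(\Pi)\le\epsilon+2\gamma\epsilon+C\sqrt{\epsilon\eta}+C\eta/\gamma.$$

The exceptional events depend on neither $\epsilon$ nor $\gamma$. Taking $\gamma=\min\{1/2,\sqrt{\eta/\epsilon}\}$ gives (2). ∎

## Appendix B. Proof of Theorem 11

All three constructions use the same feature map. The value $\Phi(z,T)$ consists of $z$ and the bag of labels of the members of $T$ with the same pattern as $z$. If there are $k$ or more such members, the bag is replaced by the symbol "full". This map is of LP type and has sensitivity $k$. The data can be made diverse by adding to each pattern a continuous coordinate that the map ignores.

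**Construction for (a) and (b).** Let $k/l\le a\le1$ and $M=\lceil2al/k\rceil\le3al/k$. The patterns $1,\dots,M$ have probability $a/M$ each, and the pattern 0 has probability $1-a$. The labels are independent uniform signs.

Define a score $s(z,T)$, a function of $\Phi(z,T)$, as follows. It is $-1$ if $x=0$. Otherwise it is $y$ times the product of the labels in the bag, or just $y$ if the bag is full. For every $\Pi$ we have $P\{z:s(z,\Pi)=1\}=a/2$.

For $j\ge1$, let $N_j$ be the number of training examples with pattern $j$, and let $S_j$ be the sum of their leave-one-out scores. Given the patterns, the $S_j$ are independent. If $N_j\le k$, then $S_j$ is $N_j$ times a uniform sign. Otherwise it is a sum of $N_j$ independent signs.

Put $A=\sum_jN_j\mathbf 1\{N_j\le k\}$. An example with a nonzero pattern shares it with at most $k/2$ others on average. Markov's inequality therefore gives $\mathbf EA\ge al/2$.

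**Proof of (a).** The assumption on $\mathcal F$ gives $\rho(m)\ge(2m)^{-1/2}$. The upper bound then follows by integrating (3).

For the lower bound take $a=1$ and points $w_0,\dots,w_M\in\mathbf W$. Use the feature that equals $w_x$ if $s(z,T)=1$ and $w_0$ otherwise. It has sensitivity $k$. The measure $\hat F-F$ is the sum of

$$\frac1{2l}\sum_jS_j(\mathbf e_{w_j}-\mathbf e_{w_0})$$

and a term determined by the patterns. Since $\mathbf E|S_j|\ge\mathbf EA/M\ge l/(2M)$, symmetry and Jensen's inequality give

$$\mathbf E\|\hat F-F\|\ge\frac1{4M}\,\mathbf E\Big\|\sum_j\xi_j(\mathbf e_{w_j}-\mathbf e_{w_0})\Big\|.$$

The supremum of the right side over the points is at least $(\rho(M)-M^{-1/2})/4$. Choosing $f(w_0)=0$ and $f(w_j)=1$ for $j\ge1$ shows that it is also at least $(2M)^{-1/2}/4$. It is therefore at least $\rho(M)/10$. By Lemma 3, $\rho(M)\ge\rho(\lceil l/k\rceil)/4$.

**Proof of (b).** We use the following lower bound [9, Section 4.1]. There is a universal $K_0\ge1$ such that, with $\sigma^2=\sum b_i^2$,

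$$\Pr\Big\{\sum b_i\xi_i>t\Big\}\ge e^{-K_0t^2/\sigma^2}\quad\text{if }t\ge K_0\sigma\text{ and }t\max|b_i|\le\sigma^2/K_0.\tag{13}$$

Put

$$L_0=\ln(1/\delta),\qquad t_0=\sqrt{\frac{\epsilon lkL_0}{48K_0}},\qquad a=2\epsilon+\frac{t_0}{2l}.$$

With suitable constants in the hypothesis, $k\le\epsilon l$ and $a\le4\epsilon\le1$.

Let $N=\sum_{j\ge1}N_j$ and $S=\sum_jS_j$. Since $\mathbf EA^2\le\mathbf EN^2\le2(al)^2$, the Paley–Zygmund inequality gives $\Pr\{A\ge al/4\}\ge1/32$. By Chebyshev's inequality, with probability at least $1/64$ we have both $A\ge al/4$ and $N\le al+8\sqrt{al}$. Condition on such patterns.

Then $S$ is a weighted sum of independent signs. The weights are at most $k$, and

$$\sigma^2\ge A^2/M\ge\epsilon lk/24.$$

Apply (13) to $-S$ with $t=\sigma\sqrt{(L_0-\ln64)/K_0}$. Its conditions hold, and $t\ge t_0$, provided $L_0$ exceeds a universal constant and $L_0\le\epsilon l/(24K_0k)$. Thus $S<-t_0$ with conditional probability at least $64\delta$.

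On the resulting event, of probability at least $\delta$, consider any $z$ with $s(z,\Pi)=1$. There are $(N+S)/2$ leave-one-out scores equal to 1, and inserting $z$ changes at most $k$ scores. Hence

$$(l+1)p(z)\le1+k+\frac{N+S}2\le\epsilon l-\frac{t_0}4+10\sqrt{\epsilon lk}\le\epsilon l$$

when $L_0$ is large enough. All these $z$ are errors, so $\mathrm{err}_\epsilon(\Pi)\ge a/2=\epsilon+t_0/(4l)$.

**Proof of (c).** We confine a modular-sum construction like that of [2] to one pattern. Let the pattern be 1 with probability $k/(2l)$ and 0 otherwise. Let the labels be independent and uniform modulo $4k$. The score of $z$ is 1 if $x=1$, the bag is not full, and its labels sum to 0. Otherwise the score is 0.

With probability at least $\frac12\cdot\frac1{4k}$, fewer than $k$ training examples have pattern 1 and their labels sum to 0. On this event every $z=(1,y)$ has score 1. After $z$ is inserted, a training example $(1,y_i)$ has score 1 only if $y_i=y$. So $p(z)=1/(l+1)$ for at least three quarters of the labels $y$. These examples have total probability at least $3k/(8l)$. ∎
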